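\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
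\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hs}[1]{\|#1\|_{HS}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof for Kernel PCA with $O(\sqrt n)$ Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the main theorem of Ullah, Mianjy, Marinov and Arora (2018) on kernel PCA with random features. It rests on one scalar martingale estimate and one identity for a $k\times k$ Gram matrix. Two coefficients in the published risk bound are incorrect; we show this by example and prove the corrected bound. The same argument gives excess risk $\tilde O(1/m+1/n)$ with $m$ features and $n$ samples, without any assumption on spectral decay.
\end{abstract}

\section{Introduction}

Kernel principal component analysis (KPCA) \citep{scholkopf} is expensive on large samples because it works with an $n\times n$ kernel matrix. Random features \citep{rahimi} replace it by linear PCA in $\R^m$, which helps only if $m$ can be much smaller than $n$. For ridge regression, \citet{rudi} showed that about $\sqrt n$ features are enough. For KPCA, \citet{sterge} compared the exact and approximate problems by embedding both in a space of square integrable functions. Working in that space, \citet{ullah} proved that about $\sqrt n$ features give excess risk of order $1/\sqrt n$ under a spectral decay assumption. Their main theorem, Theorem~4.2 of that paper, covers every algorithm that learns the principal subspace in $\R^m$ fast enough, including Oja's streaming algorithm.

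Their proof bounds the error due to the features by quoting a theorem of \citet{blanchard}. That theorem rests on local Rademacher complexities \citep{bartlett}, and so on Talagrand's inequality. The error due to the sample is bounded by a chain of perturbation lemmas for individual vectors and their normalizations.

The closest earlier simplification is due to \citet[Proposition~2.2]{reiss}. They combine the basic inequality of empirical risk minimization with the curvature of the PCA objective (see also \citealp{vu}), and bound the excess risk of PCA by $2\hs{\Delta}^2/g$. Here $\Delta$ is the error in the covariance operator and $g$ is the eigengap. Related high-probability bounds are in \citet{milbradt} and \citet{elhanchi}. Applied to the features, this argument explains the rate $1/m$, and we start from the same two inequalities. Two things remain to be done. Bernstein's inequality for $\hs{\Delta}$ leaves a term proportional to $\log^2(1/\delta)/(gm^2)$ at confidence $1-\delta$, which the theorem does not have. More importantly, the output of the algorithm is no longer a projection once it is lifted out of $\R^m$, so results on PCA do not apply to it. This paper contributes the following.

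\begin{table}[t]
\centering
\begin{tabular}{||l|p{5.6cm}|p{4.6cm}||}
\hline
Step & \citet{ullah} & This paper\\
\hline\hline
Approximation error & Quoted theorem, proved by local Rademacher complexity & One martingale, and $e^x\le 1+x+\frac34x^2$ on $[-1,1]$\\
\hline
Estimation error & Seven lemmas (C.5--C.11) & One Gram matrix computation\\
\hline
Passage to the RKHS & Four equivalent optimization problems & Polar decomposition\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\end{table}

\begin{enumerate}
\item We prove the theorem from first principles (Table~\ref{tab:comparison}). The new step is identity~\eqref{eq:gram}, which shows that the lifted basis is orthonormal up to second order. The probabilistic step combines the two inequalities above with two known devices: rescaling in place of peeling \citep{vandegeer}, and the martingale method of \citet{yurinskii} and \citet{pinelis}.
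\item We correct the statement. Part~(b) is proved exactly as printed. Part~(a) is false as printed, and we prove it with two coefficients corrected.
\item The proof needs a weaker condition on $n$, improves the dependence of the risk on $n$ from $1/\sqrt n$ to $1/n$, and shows that $\sqrt n$ features suffice without spectral decay.
\end{enumerate}

Sections~\ref{sec:setup} and~\ref{sec:prelim} fix the problem and the notation. Section~\ref{sec:main} states the theorem and the two lemmas behind it, and Appendix~\ref{app:proof} proves them.

\section{Problem setup}\label{sec:setup}

Let $\rho$ be a distribution on a compact set $\cX\subset\R^d$, and let $k(\cdot,\cdot)$ be a Mercer kernel on $\cX$ with separable reproducing kernel Hilbert space (RKHS) $\cH$. The covariance operator $C=\bE_{x\sim\rho}[k(x,\cdot)\otimes k(x,\cdot)]$ has eigenvalues $\bar\lambda_1\ge\bar\lambda_2\ge\cdots$. KPCA maximizes $\ip{X}{C}$ over $X$ in the set $\cP^k_{HS(\cH)}$ of rank-$k$ orthogonal projections on $\cH$. The \emph{excess risk} of an operator $X$ is
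\[
\cE(X)=\sum_{i\le k}\bar\lambda_i-\ip{X}{C}.
\]
An operator built from random features need not be feasible. We therefore also bound its Hilbert--Schmidt distance $d(X,\cP^k_{HS(\cH)})$ from the feasible set.

\section{Mathematical Preliminaries and Notation}\label{sec:prelim}

For operators and matrices, $\ip{X}{Y}=\Tr(X^*Y)$ is the Hilbert--Schmidt inner product, $\hs{\cdot}$ is its norm, and $\op{\cdot}$ is the operator norm. We write $\preceq$ for the semidefinite order, and $(u\otimes v)f=\ip{v}{f}u$.

\begin{assumption}\label{ass}
We have $k(x,y)=\bE_{\omega\sim\pi}[z_\omega(x)z_\omega(y)]$, where $|z_\omega(x)|\le\tau$ for some $\tau>1$. The eigengap $g=\bar\lambda_k-\bar\lambda_{k+1}$ is positive.
\end{assumption}

This is the setting of \citet{ullah}, where $g>0$ is needed to define $B_k$ below.

\paragraph{Random features and integral operators.}
Draw $\omega_1,\dots,\omega_m$ independently from $\pi$, and put $z_i=z_{\omega_i}\in L^2(\cX,\rho)$. The feature map is $\mathrm z(x)=m^{-1/2}(z_1(x),\dots,z_m(x))$, and $\cF\subseteq\R^m$ is the span of its range. Let $\cI:\cH\to L^2(\cX,\rho)$ be the inclusion, so that $C=\cI^*\cI$. Define $A:\cF\to L^2(\cX,\rho)$ by $Av=\ip{\mathrm z(\cdot)}{v}$. The covariance of the features is $C_m=\bE_\rho[\mathrm z(x)\mathrm z(x)^\top]=A^*A$. The integral operators of the exact and approximate kernels are
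\[
L=\cI\cI^*=\bE_\pi[z_\omega\otimes z_\omega],\qquad L_m=AA^*=\frac1m\sum_{i=1}^m z_i\otimes z_i .
\]
Both have trace at most $\tau^2$. We write $\Delta=L_m-L$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C_m$, and let $\Phi=(\phi_1,\dots,\phi_k)$ hold orthonormal eigenvectors for the first $k$. Let $P$ and $P_m$ be the projections onto the top $k$ eigenfunctions of $L$ and $L_m$. When $\lambda_k>0$, we take the latter to be $A\phi_i/\sqrt{\lambda_i}$, $i\le k$.

\paragraph{Complexity parameters.}
Let $C'$ be the covariance operator of $z_\omega\otimes z_\omega$, viewed as a random vector in the space of Hilbert--Schmidt operators. Equation~(4) of \citet{ullah} defines
\[
B_k=\frac{\sqrt{\bE_\pi\ip{z_\omega}{z_\omega}^4}}{g},\qquad
\kappa(B_k,k,m)=\inf_{h=0,1,\dots}\Bigg\{\frac{B_kh}{m}+\sqrt{\frac km\sum_{j>h}\lambda_j(C')}\Bigg\}.
\]
We use only the following facts about them:
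\begin{gather}
\Tr C'\le\bE\norm{z_\omega}^4\le gB_k,\label{eq:moment}\\
\kappa_0:=\min\Big\{B_k/m,\ \sqrt{k\Tr(C')/m}\Big\}\le\kappa(B_k,k,m).\label{eq:kappa}
\end{gather}
The first follows from $\Tr C'=\bE\norm{z_\omega}^4-\hs{L}^2$ and Jensen's inequality. For the second, treat $h\ge1$ and $h=0$ separately.

\paragraph{Lifting to the RKHS.}
Take the polar decomposition $\cI^*=JL^{1/2}$. The operator $J$ is isometric on $\cK=(\ker L)^\perp$, and $C=JLJ^*$. If $\Pi$ projects onto $\ker L$, then $\bE\norm{\Pi z_\omega}^2=\ip{\Pi}{L}=0$. Hence the range of $A$ lies in $\cK$ almost surely (this argument is from \citealp{rudi} and \citealp{ullah}).

\begin{definition}[Operators $\fA$ and $\fL$]\label{def:lift}
Let $\widehat P$ be a rank-$k$ orthogonal projection on $\cF$. Choose an orthonormal basis $\Psi=(\psi_1,\dots,\psi_k)$ of its range that minimizes $\hs{\Psi-\Phi}$, and set
\[
w_i=\frac{A\psi_i}{\norm{A\psi_i}},\qquad M=\fA\widehat P=\sum_{i\le k}w_i\otimes w_i,\qquad \fL\widehat P=JMJ^*.
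\]
\end{definition}

This is the lift in Definitions~3.6 and~3.7 of \citet{ullah}. They solve $L^{1/2}p_i=w_i$ and use the function $\cI^*p_i$, which equals $Jw_i$. The formula with $J$ makes sense even when no such $p_i$ exists. Since $J$ is isometric on $\cK$,
\begin{equation}\label{eq:transfer}
\cE(\fL\widehat P)=\ip{P-M}{L},\qquad d\big(\fL\widehat P,\cP^k_{HS(\cH)}\big)\le\hs{M-Q}
\end{equation}
for every rank-$k$ orthogonal projection $Q$ with range in $\cK$.

\section{Main Results}\label{sec:main}

\begin{definition}[Efficient Subspace Learner; \citealp{ullah}]
An algorithm $\cA$ receives the features of $n$ independent draws from $\rho$ and returns a rank-$k$ orthogonal projection $\widehat P_\cA=\Psi\Psi^\top$ on $\cF$. Its subspace error is
\[
s=\hs{(I-\Phi\Phi^\top)\Psi}.
\]
It is an \emph{efficient subspace learner} (ESL) if $s^2\le q_\cA(1/\delta,\log m,\log n)/n$ with probability at least $1-\delta$. The function $q_\cA$ grows polynomially in its arguments and may depend on $\rho$ and $\pi$.
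\end{definition}

Fix $\delta\in(0,1)$, and write
\[
q=q_\cA(2/\delta,\log m,\log n),\qquad t=\log(2/\delta),\qquad r=6\kappa_0+\frac{(3\tau^2+11B_k)\,t}{m}.
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\cA$ be an ESL. With probability at least $1-\delta$, if $\lambda_k>0$ and $n\ge2q\lambda_1/\lambda_k$, then
\begin{enumerate}
\item[(a)] $\displaystyle \cE(\fL\widehat P_\cA)\le r+\min\Big\{\sqrt3\,\hs{L}\sqrt{\frac qn},\ \ 2r+\frac{6\tau^2q}{5n}\Big\}$,
\item[(b)] $\displaystyle d\big(\fL\widehat P_\cA,\cP^k_{HS(\cH)}\big)\le\sqrt{\frac qn}$.
\end{enumerate}
\end{theorem}

The condition on $n$ is placed inside the event because $\lambda_1$ and $\lambda_k$ depend on the features. We next put the result in the form used by \citet{ullah}.

\begin{corollary}[Original form]\label{cor:original}
On the same event, if $n\ge\frac{2\lambda_1^2q^2}{\lambda_k^2(\sqrt2-1)}$, then (b) holds and
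\begin{equation}\label{eq:original}
\cE(\fL\widehat P_\cA)\le24\kappa(B_k,k,m)+\frac{c_1\log(2/\delta)+7B_k}{m}+c_2\sqrt{\frac qn}
\end{equation}
for each of the two choices
\[
(c_1,c_2)=\big(3\tau^2+11B_k,\ \sqrt3\,\hs{L}\big),\qquad
(c_1,c_2)=\big(9\tau^2+33B_k,\ \tau^2\min\{1,(3q)^{-1/2}\}\big).
\]
In particular, the second choice gives $c_2\le1$ whenever $q\ge\tau^4/3$.
\end{corollary}

\begin{proof}
The hypothesis gives $q\lambda_1/\lambda_k\le0.46\sqrt n\le n/2$, so the theorem applies. It also gives $\frac65\sqrt{q/n}\le\min\{1,(3q)^{-1/2}\}$. Now use \eqref{eq:kappa} and each term of the minimum in~(a).
\end{proof}

The printed bound is \eqref{eq:original} with $c_1=c_2=1$ and with the logarithm written as $\log(\delta/2)$. It is false even after the sign of the logarithm is fixed. Proposition~\ref{prop:example} shows that $c_1$ must grow with $B_k$, and that $c_2$ must then depend on the scale of the kernel. Both dependences are visible in the appendix of \citet{ullah}. The result quoted there as Theorem~C.2 gives the approximation error $24\kappa+11(\tau^2+B_k)t/m$, which is larger than our $r$. The proof of their Corollary~4.3 has a factor $\lambda_1$ in front of $\sqrt{q/n}$.

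Their Theorem~C.2 also uses a smaller version of $B_k$ than their main theorem does. Appendix~\ref{app:aux} covers that version as well.

Since $\kappa_0\le B_k/m$, the exponential decay of the spectrum of $C'$ assumed in their Corollary~4.3 is not needed.

\begin{corollary}[No decay]
In Theorem~\ref{thm:main}, if $m\ge\sqrt n$, then
\[
\cE(\fL\widehat P_\cA)\le\frac{6B_k+(3\tau^2+11B_k)\log(2/\delta)+\hs{L}\sqrt{3q}}{\sqrt n}.
\]
\end{corollary}

\paragraph{Error Decomposition:}
We keep the decomposition of \citet{ullah}. By \eqref{eq:transfer},
\[
\cE(\fL\widehat P_\cA)=\underbrace{\ip{P-P_m}{L}}_{\epsilon_a:\text{ approximation error}}+\underbrace{\ip{P_m-M}{L}}_{\epsilon_e:\text{ estimation error}}.
\]

\paragraph{Bounding the Approximation error:}
If $\epsilon_a>r$, a multiple $D$ of $P_m-P$ lies in a fixed small set of operators and satisfies $\ip{D}{\Delta}\ge r$. So it is enough to bound a single supremum. Cauchy--Schwarz controls its mean, and deleting one feature at a time controls its fluctuations.

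\begin{lemma}[Approximation Error]\label{lem:approx}
With probability at least $1-\delta/2$, we have $\epsilon_a\le r$ and $\hs{\Delta}\le\max\{r,\sqrt{gr/2}\}$.
\end{lemma}

\paragraph{Bounding the Estimation error:}
This part is deterministic. The distance of $M$ from a projection is governed by the inner products $\ip{w_i}{w_j}$ with $i\ne j$. These can be computed from $C_m-\mu I$ for any $\mu$, because $\psi_i\perp\psi_j$. The choice $\mu=(\lambda_i+\lambda_j)/2$ cancels the linear terms.

\begin{lemma}[Estimation Error]\label{lem:est}
Suppose that $\lambda_k>0$ and $s^2\le\lambda_k/(2\lambda_1)$. Then $w_1,\dots,w_k$ are well defined and linearly independent. If $Q$ is the orthogonal projection onto their span, then
\[
\text{(i) }\ \hs{M-Q}\le s,\qquad
\text{(ii) }\ \hs{M-P_m}\le\sqrt3\,s,\qquad
\text{(iii) }\ \ip{P_m-M}{L_m}\le\lambda_1s^2.
\]
\end{lemma}

\appendix
\bigskip
\noindent Appendix~\ref{app:proof} contains the whole proof of Theorem~\ref{thm:main}. Appendices~\ref{app:example} and~\ref{app:aux} concern the comparison with the published statement and are not used in that proof.

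\section{Proof of the main Theorem}\label{app:proof}

\subsection{Approximation Error}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $R=\min\{\sqrt{2r/g},\sqrt{2k}\}$, and define
\[
\cD=\{D:\ \op{D}\le1,\ \hs{D}\le R\},\qquad Z=\sup_{D\in\cD}\ip{D}{\Delta}.
\]

\emph{Step 1: both conclusions hold if $Z<r$.}
Let $p_j\in[0,1]$ be the diagonal entries of $P_m$ in an orthonormal eigenbasis of $L$ whose first $k$ vectors span the range of $P$. They sum to $k$, so
\[
x:=\tfrac12\hs{P_m-P}^2=\sum_{j\le k}(1-p_j)=\sum_{j>k}p_j\le k,
\qquad
\epsilon_a\ge\bar\lambda_kx-\bar\lambda_{k+1}x=gx.
\]
Suppose that $\epsilon_a>r$, and put $D=(r/\epsilon_a)(P_m-P)$. Then $\op{D}\le1$ and $\hs{D}^2\le2xr/\epsilon_a\le R^2$, so $D\in\cD$. Since $P_m$ maximizes $\ip{\cdot}{L_m}$ among rank-$k$ projections, $\ip{D}{L_m}\ge0$. Hence $Z\ge-\ip{D}{L}=r$, a contradiction.

Next, $\cD$ contains the Hilbert--Schmidt ball of radius $\min\{1,\sqrt{2r/g}\}$. So $Z<r$ also gives $\hs{\Delta}\le\max\{r,\sqrt{gr/2}\}$.

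\emph{Step 2: $Z<r$ with probability at least $1-\delta/2$.}
By independence, $\bE\hs{\Delta}^2=\Tr(C')/m$. Cauchy--Schwarz, \eqref{eq:moment} and $\sqrt{2ry}\le r/4+2y$ give
\begin{equation}\label{eq:mean}
\bE Z\le R\sqrt{\Tr(C')/m}\le\min\Big\{\sqrt{2rB_k/m},\ \sqrt{2k\Tr(C')/m}\Big\}\le\frac r4+2\kappa_0 .
\end{equation}
Let $Z_i$ be the same supremum as $Z$, with the term $z_i\otimes z_i/m$ deleted from $L_m$. Then
\[
m|Z-Z_i|\le\sup_{D\in\cD}|\ip{z_i}{Dz_i}|\le\min\{1,R\}\norm{z_i}^2.
\]
Write $\bE_i$ for expectation given $\omega_1,\dots,\omega_i$, and put $Y_i=m\,\bE_i[Z-Z_i]$. By the last display and \eqref{eq:moment},
\[
|Y_i|\le\tau^2,\qquad \bE_{i-1}Y_i^2\le R^2\,\bE\norm{z_\omega}^4\le2rB_k.
\]
Since $Z_i$ does not depend on $\omega_i$, we have $\bE_iZ_i=\bE_{i-1}Z_i$, and therefore
\[
m(Z-\bE Z)=\sum_{i=1}^m(Y_i-\bE_{i-1}Y_i).
\]
Take $\theta=1/(\tau^2+4B_k)$. As $e^y\le1+y+\frac34y^2$ for $|y|\le1$,
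\[
\bE_{i-1}e^{\theta Y_i}\le1+\theta\,\bE_{i-1}Y_i+\tfrac32\theta^2rB_k\le\exp\big(\theta\,\bE_{i-1}Y_i+\tfrac38\theta r\big).
\]
Conditioning successively gives $\bE e^{\theta m(Z-\bE Z)}\le e^{3\theta mr/8}$. By Markov's inequality and \eqref{eq:mean}, with probability at least $1-e^{-t}=1-\delta/2$,
\[
Z\le\bE Z+\frac{3r}8+\frac t{\theta m}\le\frac{5r}8+2\kappa_0+\frac{(\tau^2+4B_k)t}{m}<r.\qedhere
\]
\end{proof}

\subsection{Estimation Error}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Put $\chi=\lambda_1/\lambda_k$, $\beta=\sqrt{1-s^2}$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$. By hypothesis $\chi s^2\le\frac12$, so $s\le1/\sqrt2\le\beta$. A single subscript on a matrix denotes a column. With $S=\Phi^\top\Psi$, write
\[
\Psi=\Phi S+N,\qquad\text{so that}\qquad \Phi^\top N=0,\quad S^\top S+N^\top N=I,\quad\hs{N}=s.
\]
As usual in the Procrustes problem, $S$ is symmetric and positive semidefinite. Indeed, the choice of $\Psi$ means that $\Tr S\ge\Tr(SO)$ for all orthogonal $O$. So $\Tr S$ is the sum of the singular values, which forces the left and right singular vectors to agree for every nonzero singular value.

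Thus $T=I-S$ satisfies $0\preceq T\preceq I-S^2=N^\top N$, and $\hs{T}\le\Tr T\le s^2$. By Hadamard's inequality, and $\prod(1-y_l)\ge1-\sum y_l$ for $y_l\in[0,1]$,
\[
\prod_{l\le k}S_{ll}\ge\det S=\sqrt{\det(I-N^\top N)}\ge\beta .
\]
The Gram matrix of the vectors $A\psi_i$ is $G=\Psi^\top C_m\Psi=S\Lambda S+N^\top C_mN$. Hence $G_{ii}\ge\lambda_iS_{ii}^2>0$, and the $w_i$ are well defined. As every $S_{ll}\le1$,
\begin{equation}\label{eq:diag}
\sqrt{G_{ii}G_{jj}}\ge\beta\sqrt{\lambda_i\lambda_j}\qquad(i\ne j).
\end{equation}

\emph{(i).} Fix $i\ne j$ and let $\mu=(\lambda_i+\lambda_j)/2$. Substitute $S=I-T$ in
\[
G-\mu I=S(\Lambda-\mu I)S+N^\top(C_m-\mu I)N.
\]
The terms linear in $T$ contribute $-(\lambda_i+\lambda_j-2\mu)T_{ij}=0$ to the $(i,j)$ entry. Therefore
\begin{equation}\label{eq:gram}
G_{ij}=T_i^\top(\Lambda-\mu I)T_j+N_i^\top(C_m-\mu I)N_j .
\end{equation}
Here $\op{\Lambda-\mu I}\le\lambda_1-\lambda_k\le(\chi-1)\sqrt{\lambda_i\lambda_j}$. On the orthogonal complement of $\phi_1,\dots,\phi_k$ we have $0\preceq C_m\preceq\lambda_kI\preceq\mu I$, so there $C_m-\mu I$ has norm at most $\mu\le\sqrt{\chi\lambda_i\lambda_j}$. With \eqref{eq:diag}, this gives
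\[
\beta\,|\ip{w_i}{w_j}|\le(\chi-1)\norm{T_i}\norm{T_j}+\sqrt\chi\,\norm{N_i}\norm{N_j}.
\]
Let $\Gamma$ be the Gram matrix of the unit vectors $w_i$. Taking Hilbert--Schmidt norms and using $\chi s^2\le\frac12$,
\[
\beta\,\hs{\Gamma-I}\le(\chi-1)s^4+\sqrt\chi\,s^2\le s\Big[s\big(\beta^2-\tfrac12\big)+\tfrac1{\sqrt2}\Big]\le s\beta .
\]
For the last step, factor $\beta^2-\frac12$ and note that $s(\beta+1/\sqrt2)\le\frac12+\frac12$. So $\hs{\Gamma-I}\le s<1$, and the $w_i$ are independent. The nonzero eigenvalues of $M$ are the eigenvalues of $\Gamma$, so $\hs{M-Q}=\hs{\Gamma-I}\le s$.

\emph{(ii).} In $A\psi_i=A\Phi S_i+AN_i$, the first term lies in the range of $P_m$ and has squared norm at least $\lambda_k(1-\norm{N_i}^2)$. The second is orthogonal to that range and has squared norm at most $\lambda_k\norm{N_i}^2$. Hence $\norm{P_mw_i}^2\ge1-\norm{N_i}^2$, and $\ip{M}{P_m}\ge k-s^2$. Also $\hs{M}^2=\hs{\Gamma}^2\le k+s^2$. Thus
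\[
\hs{M-P_m}^2\le(k+s^2)-2(k-s^2)+k=3s^2.
\]

\emph{(iii).} By Cauchy--Schwarz, $\ip{w_i}{L_mw_i}=\norm{C_m\psi_i}^2/G_{ii}\ge G_{ii}$. Summing over $i$,
\[
\ip{M}{L_m}\ge\Tr(\Lambda S^2)=\Tr\Lambda-\Tr(\Lambda N^\top N)\ge\ip{P_m}{L_m}-\lambda_1s^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:approx} hold and $s^2\le q/n$. The condition on $n$ then lets us apply Lemma~\ref{lem:est}. Part~(b) follows from (i) and \eqref{eq:transfer}.

For part~(a), we have $\epsilon_a\le r$, and (ii) gives $\epsilon_e\le\sqrt3\,s\hs{L}$. This is the first bound. For the second, (ii) and (iii) give
\[
\epsilon_e=\ip{P_m-M}{L_m}+\ip{M-P_m}{\Delta}
\le\lambda_1s^2+\sqrt3\,s\max\{r,\sqrt{gr/2}\}
\le2r+\Big(\lambda_1+\frac{3g}{16}\Big)s^2,
\]
by $\sqrt3\,s\le2$ and the AM--GM inequality. Finally, $\lambda_1\le\tau^2$ and $g\le\tau^2$.
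\end{proof}

\section{An Example of ESL}\label{app:example}

The following example shows that the printed coefficients have to be changed.

\begin{prop}\label{prop:example}
Let $a>0$ be any constant. The assertion of Corollary~\ref{cor:original} is false with
\begin{enumerate}
\item[(a)] $c_1=a\tau^2$ and any $c_2$ that does not depend on $n$;
\item[(b)] $c_1=a(\tau^2+B_k)$ and $c_2=a$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\rho$ be uniform on two points, let $k=1$, and let $\omega$ be a uniform sign. In the orthonormal basis of normalized indicator functions, take
\[
z_\omega=c\,(\cos\alpha,\ \omega\sin\alpha),\qquad c\ge1,\quad \pi/8\le\alpha<\pi/4.
\]
We may take $\tau^2=2c^2$. We have $L=c^2\diag(\cos^2\alpha,\sin^2\alpha)$, $g=c^2\cos2\alpha$ and $B_1=c^2/\cos2\alpha$. The operator $C'$ has rank one, so $\kappa(B_1,1,m)\le B_1/m$.

If both points occur in the sample, the learner computes $C_m$ exactly from their two feature vectors. It returns the direction $\sqrt{1-1/n}\,\phi_1+\phi_2/\sqrt n$, with a fixed sign convention, or $\phi_1$ if $\dim\cF=1$. If only one point occurs, it returns the direction of that feature vector. We have $s^2\le1$ always, and $s^2\le1/n$ except with probability $2^{1-n}\le1/n$. So this is an ESL with $q_\cA=1/\delta$. Since $k=1$, the condition on $n$ involves only $\delta$.

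\emph{(a).} Let $\bar\omega$ be the mean of $\omega_1,\dots,\omega_m$. The top eigenvector of $L_m$ makes an angle $\vartheta\in(-\pi/4,\pi/4)$ with that of $L$, where $\tan2\vartheta=\bar\omega\tan2\alpha$, and $\epsilon_a=g\sin^2\vartheta$. By the central limit theorem, $m\epsilon_a$ converges in distribution to $\frac14B_1\gamma^2\sin^22\alpha\ge B_1\gamma^2/8$, with $\gamma$ standard normal.

Fix $c=1$ and $\delta<\bP(\gamma^2>256)$. Choose $\alpha$ so that $B_1>2at$, and then $m$ so that $\bP(\epsilon_a>32B_1/m)>\delta$. As $n\to\infty$, the excess risk tends to $\epsilon_a$ in probability. The right side of \eqref{eq:original} tends to at most $(31B_1+2at)/m<32B_1/m$. So for large $n$ the bound fails with probability greater than $\delta$.

\emph{(b).} Fix $\delta=1/2$, $\alpha$, and an admissible $n$. Both points occur with probability greater than $1/2$. On that event, as $m\to\infty$,
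\[
\frac{\cE(\fL\widehat P_\cA)}{c^2}\longrightarrow\frac{\cos2\alpha\,\sin^2\alpha}{(n-1)\cos^2\alpha+\sin^2\alpha}>0
\]
in probability, and the left side does not depend on $c$. The right side of \eqref{eq:original}, divided by $c^2$, is $O(1/m+1/c^2)$. Take $m$ and $c$ large.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

When \citet{ullah} quote \citet{blanchard}, they use
\[
B_k'=g^{-1}\sqrt{\bE\ip{z_\omega}{z_{\omega'}}^4}\le B_k,
\]
where $\omega'$ is an independent copy of $\omega$. Our argument covers this parameter too if the martingale estimate is replaced by the following form of Talagrand's inequality.

\begin{theorem}[\citealp{bousquet}]\label{thm:bousquet}
Let $Z=\sup_f\frac1m\sum_{i=1}^mf(\omega_i)$, where the $\omega_i$ are i.i.d.\ and $f$ ranges over a countable class of centered functions with $|f|\le b$ and variance at most $\sigma^2$. With probability at least $1-e^{-t}$,
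\[
Z\le\bE Z+\sqrt{2t(\sigma^2+2b\,\bE Z)/m}+bt/(3m).
\]
\end{theorem}

\begin{prop}
Let $\kappa'=\kappa(B_k',k,m)$. Lemma~\ref{lem:approx} and Theorem~\ref{thm:main} also hold with $r=24\kappa'+(11\tau^2+7B_k')t/m$.
\end{prop}

\begin{proof}
Only Step~2 of Lemma~\ref{lem:approx} uses the value of $r$. The uncentered second moment operator of $z_\omega\otimes z_\omega$ dominates $C'$ and has Hilbert--Schmidt norm $gB_k'$. Hence $\op{C'}\le gB_k'$. Splitting $\Delta$ into its component along the top $h$ eigenvectors of $C'$ and the remainder gives, for every $h$,
\[
\bE Z\le\sqrt{\frac{2rB_k'h}{m}}+\sqrt{\frac{2k}{m}\sum_{j>h}\lambda_j(C')}.
\]
Since $\sqrt{2ry}\le r/9+9y/2$, it follows that $\bE Z\le r/9+9\kappa'/2$. Apply Theorem~\ref{thm:bousquet} to the functions $\ip{D}{z_\omega\otimes z_\omega-L}$, with $D$ in a countable dense subset of $\cD$, $b=2\tau^2$ and $\sigma^2=2rB_k'$. By the AM--GM inequality, with probability at least $1-\delta/2$,
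\[
Z\le2\,\bE Z+\frac{2r}5+\Big(\frac52B_k'+\frac83\tau^2\Big)\frac tm
\le\frac{28r}{45}+9\kappa'+\Big(\frac52B_k'+\frac83\tau^2\Big)\frac tm<r.\qedhere
\]
\end{proof}

\end{document}
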